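# Simultaneous descent of the gap functions for differential systems of coupled variational-hemivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential system of two nested variational-hemivariational inequalities has two regularized gap functions at each time. A correction that lowers one may raise the other, at once or later. We ask whether this trade-off can be unavoidable. In reflexive spaces, under the monotonicity, Lipschitz and smallness hypotheses used for well-posedness, it cannot. For all regularization parameters, the square roots of both gap functions can be lowered at all times by prescribed continuous amounts, or to zero. The correction depends continuously on the trajectory, although the gap functions need not. Up to an arbitrarily small loss, its size is bounded by the solution of an explicit Volterra system, and this bound is optimal in terms of the constants in the hypotheses. The smallness condition is also sharp: for every coupling ratio above one, there is a uniquely solvable system with a global error bound in which a trade-off is locally unavoidable. An application to two elastic bodies in contact is given.

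**Keywords:** Differential variational-hemivariational inequality; history-dependent operator; gap function; simultaneous descent; error bound

**2020 Mathematics Subject Classifications:** 47J20; 49J40; 49J52; 74M15

## 1. Introduction

Let $\mathbf X_1,\mathbf X_2$ be real reflexive Banach spaces, $\mathbf U,\mathbf W_1,\mathbf W_2$ Banach spaces, and $\mathbf V_1,\mathbf V_2$ normed spaces. Fix $I=[0,T]$, $u_0\in\mathbf U$, nonempty closed convex sets $P_i\subset\mathbf X_i$, and mappings

$$\begin{array}{ll}
A:D(A)\subset\mathbf U\to\mathbf U, & H:I\times\mathbf U\times\mathbf X_1\to\mathbf U,\\
F:I\times\mathbf X_2\times\mathbf X_1\to\mathbf X_1^*, & G:I\times\mathbf X_1\times\mathbf X_2\to\mathbf X_2^*,\\
Q:I\times\mathbf V_1\times\mathbf U\to\mathbf X_1^*, & \mathcal S_i:C(I;\mathbf X_1)\to C(I;\mathbf V_i),\\
\Upsilon:\mathbf V_2\times\mathbf X_1\times\mathbf X_1\to\mathbb R, & \varphi:\mathbf X_2\to\mathbb R,\qquad f\in C(I;\mathbf X_2^*),\\
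J_1:\mathbf W_2\times\mathbf W_1\to\mathbb R, & J_2:\mathbf W_1\times\mathbf W_2\to\mathbb R,\\
\mathbf M:\mathbf X_1\to\mathbf W_1, & \mathbf N:\mathbf X_2\to\mathbf W_2 .
\end{array}$$

A *trajectory* is an element $w=(w_1,w_2)=(x,z)$ of $\mathcal X=C(I;P_1)\times C(I;P_2)$, which carries the maximum metric. Let $u_x$ be the mild solution of $u'=Au+H(t,u,x)$, $u(0)=u_0$, and put

$$\begin{aligned}
\Xi_1(t,w,y)={}&\langle F(t,z(t),x(t))+Q(t,(\mathcal S_1x)(t),u_x(t)),\,y-x(t)\rangle\\
&+\Upsilon((\mathcal S_2x)(t),x(t),y)-\Upsilon((\mathcal S_2x)(t),x(t),x(t))\\
&+J_1^\circ(\mathbf Nz(t),\mathbf Mx(t);\mathbf My-\mathbf Mx(t)),\\
\Xi_2(t,w,y)={}&\langle G(t,x(t),z(t))-f(t),\,y-z(t)\rangle+\varphi(y)-\varphi(z(t))\\
&+J_2^\circ(\mathbf Mx(t),\mathbf Nz(t);\mathbf Ny-\mathbf Nz(t)).
\end{aligned}$$

Clarke's directional derivative $J_i^\circ$ and generalized gradient $\partial J_i$ refer to the second variable.

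**Problem 1.1.** Find $w\in\mathcal X$ such that $\Xi_i(t,w,y)\ge0$ for all $t\in I$, $y\in P_i$ and $i=1,2$.

Hao–Wang–Han [1] proved unique solvability when a coupling ratio $\kappa$, recalled in Section 2, is less than one. For $\omega_1,\omega_2>0$, Tam–Chen [2] introduced the regularized gap functions $\Delta_{\omega_1}=E_1^2$ and $\Theta_{\omega_2}=E_2^2$, where

$$E_i(t,w)=\Big(\sup_{y\in P_i}\Big\{-\Xi_i(t,w,y)-\frac1{2\omega_i}\|y-w_i(t)\|^2\Big\}\Big)^{1/2}.\tag{1}$$

Extending [3, 4], they bounded the distance to the solution in terms of $E_1$ and $E_2$. Their theorem requires bounded sets $P_i$, large $\omega_i$, and a smallness condition that forces $\kappa<1/2$.

This way of measuring accuracy gives a trajectory two scores at every instant, and the scores compete. Correcting $x$ changes the second inequality, and correcting $z$ changes the first. Through $u_x$ and $\mathcal S_i$, a correction also changes all later scores. This suggests the following question.

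*Can every inexact trajectory be improved by a small correction that worsens neither gap function at any time? If so, how far must one move to obtain a prescribed improvement?*

An error bound does not answer this, since it compares a trajectory only with the exact solution.

For one strongly monotone variational inequality in $\mathbb R^n$, descent of the regularized gap function goes back to Fukushima [5], who treated $C^1$ maps. Ng–Tan [6] treated locally Lipschitz maps, and Bigi–Pappalardo–Passacantando [7] treated locally Lipschitz equilibrium problems. Łojasiewicz-type inequalities for gap and D-gap functions appear in [8, 9]. These works concern one locally Lipschitz merit function. Common descent for finitely many convex objectives is studied in [10].

Here there is a continuum of nonconvex objectives, and they can be discontinuous. For example, the gap function of $0\in x+\partial|x|$ equals $\frac\omega2(1+|x|)^2$ for $x\ne0$ and vanishes at $0$. We know of no earlier treatment of the question above. Our answer has two parts.

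- If $\kappa<1$, then under the hypotheses of Section 2 all scores can be lowered at once by a continuous deformation of $\mathcal X$ (Theorem 3.2). The displacement is optimal up to an arbitrarily small loss (Theorem 3.5). This yields error bounds for every set of approximate solutions and excludes spurious local minima. At tolerance zero it gives an attained bound of the type in [2], without the three restrictions above.
- For every $\kappa>1$, simultaneous descent can fail even though the problem is uniquely solvable for all loads and has a global error bound (Theorem 3.6).

Our basic step is an implicit version of Fukushima's. The links between descent, deformations and distances to sublevel sets are classical for a single function [11, 12]. Proposition 3.1 is also related in spirit to localized solvability of one-sided Lipschitz inclusions [13].

Section 2 gives the hypotheses and auxiliary results. Section 3 contains the main theorems, and Section 4 the contact problem.

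## 2. Preliminaries and hypotheses

Write $[s]_+=\max\{s,0\}$. All constants below are nonnegative and uniform in the remaining variables.

$\underline{\mathfrak h(A)}$: $A$ generates a $C_0$-semigroup whose norm is at most $m_H$ on $I$.

$\underline{\mathfrak h(H)}$: $H$ is strongly measurable in $t$ and $a_H$-Lipschitz in each other variable, and $H(\cdot,0,0)\in L^1(I;\mathbf U)$.

$\underline{\mathfrak h(F)}$: $F$ is continuous in $t$ and $L_F$-Lipschitz in its second variable. In its third variable it is demicontinuous and strongly monotone with constant $a_F$.

$\underline{\mathfrak h(G)}$: The same holds for $G$, with constants $L_G$ and $a_G$.

$\underline{\mathfrak h(Q)}$: $Q$ is continuous in $t$ and $L_Q$-Lipschitz in each other variable.

$\underline{\mathfrak h(\mathcal S)}$: $\|(\mathcal S_ix)(t)-(\mathcal S_ix')(t)\|\le a_{\mathcal S_i}\int_0^t\|x(s)-x'(s)\|\,ds$.

$\underline{\mathfrak h(J)}$: $\mathbf M,\mathbf N$ are linear and bounded. Each $J_i(e,\cdot)$ is locally Lipschitz, and $\partial J_i(e,v)$ has at most linear growth in $(e,v)$. For $\zeta\in\partial J_i(e,v)$ and $\zeta'\in\partial J_i(e',v')$,
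$$\langle\zeta-\zeta',v-v'\rangle\ge-m_{J_i}\|v-v'\|\big(\|v-v'\|+\|e-e'\|\big).\tag{2}$$

$\underline{\mathfrak h(\Upsilon,\varphi)}$: $\varphi$ and $\Upsilon(s,x,\cdot)$ are convex and continuous. The difference $\Upsilon(s,x,\cdot)-\Upsilon(s',x',\cdot)$ is Lipschitz with constant $a_\Upsilon\|x-x'\|+b_\Upsilon\|s-s'\|$.

$\underline{\mathfrak h(0)}$: The numbers
$$\begin{aligned}a_1&=a_F-m_{J_1}\|\mathbf M\|^2-a_\Upsilon,& b_1&=L_F+m_{J_1}\|\mathbf M\|\|\mathbf N\|,\\ a_2&=a_G-m_{J_2}\|\mathbf N\|^2,& b_2&=L_G+m_{J_2}\|\mathbf M\|\|\mathbf N\|\end{aligned}$$
satisfy $a_1,a_2>0$ and $\kappa:=b_1b_2/(a_1a_2)<1$.

These are the well-posedness hypotheses of [1], as listed in [2, Theorem 2.7], without compactness of $\mathbf M,\mathbf N$. Reflexivity of $\mathbf X_i$ is not stated in [2], but we use it. The hypotheses are in force throughout, except that Theorem 3.6 drops $\kappa<1$. The parameters $\omega_i>0$ are arbitrary. Since $\Xi_i(t,w,\cdot)$ is convex and vanishes at $w_i(t)$, a trajectory solves Problem 1.1 exactly when $E_1=E_2=0$ on $I$.

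We first study one inequality with frozen data. Let $X$ be reflexive, $P\subset X$ nonempty, closed and convex, $\mathcal P$ a metric space, and $\omega>0$.

**Definition 2.1.** A pair $B:\mathcal P\times X\rightrightarrows X^*$, $\psi:\mathcal P\times X\times X\to\mathbb R$ is *admissible with modulus* $a=m-a_\psi>0$, where $a_\psi\ge0$, if the following hold.

(a) $B(p,\cdot)$ is maximal monotone with domain $X$, and $B(\cdot,x)$ is locally bounded.

(b) For $\xi\in B(p,x)$ and $\xi'\in B(p',x')$,
$$\langle\xi-\xi',x-x'\rangle\ge m\|x-x'\|^2-\beta(p,p',x)\|x-x'\|.$$

(c) $\psi(p,x,\cdot)$ is convex and continuous, and $\psi(p,x,\cdot)-\psi(p',x',\cdot)$ is Lipschitz with constant $a_\psi\|x-x'\|+\beta(p,p',x)$.

Here $\beta\ge0$ and $\beta(p,p',x)\to\beta(p,p,x)=0$ as $p'\to p$.

For such a pair, $x\in P$ and $\ell,r\ge0$, put

$$\begin{aligned}
\Psi(p,x,y)&=\max_{\xi\in B(p,x)}\langle\xi,y-x\rangle+\psi(p,x,y)-\psi(p,x,x),\\
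g_\ell(p,x)&=\sup_{y\in P}\Big\{-\Psi(p,x,y)-\ell\|y-x\|-\frac1{2\omega}\|y-x\|^2\Big\},\\
h(r,k)&=\max_{0\le s\le r}\Big(ks-\frac{s^2}{2\omega}\Big).
\end{aligned}$$

Thus $g_0$ is the gap function, and $g_\ell$ discounts a perturbation of size $\ell$. The function $h$ is positively homogeneous of degree two.

**Lemma 2.2.** *Let $(B,\psi)$ be admissible.*

(i) *If $p_n\to p$, $\xi_n\in B(p_n,x_n)$ and $\bar x\in X$, then for some $C$ and all $n$,*
$$\|\xi_n\|\le C\big(1+\|x_n-\bar x\|+[\langle\xi_n,x_n-\bar x\rangle]_+\big).$$

(ii) *There is a continuous $L:\mathcal P\times P\to[1,\infty)$ with $\Psi(p,x,y)\ge-L(p,x)\|y-x\|$. In particular, $0\le g_\ell\le\omega L^2/2$.*

(iii) *The function $(\ell,p,x)\mapsto g_\ell(p,x)$ is lower semicontinuous.*

**Proof.** (i) We adapt the usual proof that monotone operators are locally bounded. Let $c_n$ be the expression in parentheses. Given $v\in X$, choose $\eta_n\in B(p_n,\bar x+v)$. This sequence is bounded, so monotonicity gives
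$$\langle\xi_n,v\rangle\le\langle\xi_n,x_n-\bar x\rangle+\langle\eta_n,\bar x+v-x_n\rangle\le C_vc_n.$$
Now apply the uniform boundedness principle to $\xi_n/c_n$.

(ii) Applying (i) with $x_n\to\bar x$ shows that $B$ is locally bounded on $\mathcal P\times X$. By (c), for $(p,x)$ near $(\bar p,\bar x)$, the functions $\psi(p,x,\cdot)$ have a common Lipschitz constant near $\bar x$. By convexity, a constant $L$ therefore works locally. A partition of unity gives a continuous $L$.

(iii) Let $(p_n,x_n)\to(p,x)$ and $\xi_n\in B(p_n,x_n)$. The sequence $\xi_n$ is bounded. By (b), each weak cluster point $\xi$ satisfies $\langle\eta-\xi,v-x\rangle\ge0$ whenever $\eta\in B(p,v)$. Hence $\xi\in B(p,x)$. Together with (c), this shows that $\Psi(\cdot,\cdot,y)$ is upper semicontinuous, and (iii) follows. ∎

**Lemma 2.3.** *Let $(B,\psi)$ be admissible, $p\in\mathcal P$, $x\in P$, $\tau\in(0,1]$ and $\ell,c\ge0$. There is exactly one $y\in P$ such that, for $x^+=x+\tau(y-x)$ and some $\xi\in B(p,x^+)$, the point $y$ minimizes $\phi+\pi$ on $P$, where*
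$$\phi(v)=\langle\xi,v\rangle+\psi(p,x^+,v),\qquad\pi(v)=\ell\|v-x\|+\tfrac c2\|v-x\|^2.$$
*This point depends continuously on $(p,x,\tau,\ell,c)$, and*
$$\phi(y)-\phi(x)\ge\Psi(p,x,y)+a\tau\|y-x\|^2.\tag{3}$$

**Proof.** We use a classical fact [14], [15, Chapter 32]. In a reflexive space, the sum of an everywhere defined, maximal monotone, strongly monotone operator and the subdifferential of a proper convex lower semicontinuous function has exactly one zero.

Given $\bar y\in P$, freeze the second argument of $\psi$ at $x+\tau(\bar y-x)$. The operator $y\mapsto B(p,x+\tau(y-x))$ is strongly monotone with constant $m\tau$, so the resulting problem has a unique solution $y$. Testing two such problems with each other's solutions gives
$$m\tau\|y-y'\|^2\le a_\psi\tau\|\bar y-\bar y'\|\,\|y-y'\|.$$
Thus $\bar y\mapsto y$ is a contraction, which proves existence and uniqueness.

For $\xi_0\in B(p,x)$, condition (b) gives $\langle\xi-\xi_0,y-x\rangle\ge m\tau\|y-x\|^2$. Together with (c), this proves (3).

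Now let the data converge, and mark the corresponding objects by $n$. Put $e_n=x_n^+-x^+=\tau_n(y_n-y)+o(1)$. Uniformly in $v$, we have $|\pi_n(v)-\pi(v)|\le o(1)(1+\|v-y\|^2)$. Adding the two minimality inequalities gives
$$\langle\xi_n-\xi,y_n-y\rangle\le a_\psi\|e_n\|\|y_n-y\|+o(1)(1+\|y_n-y\|^2).$$
Multiplying by $\tau_n\to\tau>0$, we get
$$I_n:=\langle\xi_n-\xi,e_n\rangle\le a_\psi\|e_n\|^2+o(1)\big(1+\|e_n\|^2+\|\xi_n\|\big).$$
By Lemma 2.2(i), $\|\xi_n\|\le C(1+\|e_n\|+[I_n]_+)$, so the term $\|\xi_n\|$ can be absorbed. On the other hand, (b) gives $I_n\ge m\|e_n\|^2-o(1)\|e_n\|$. Hence $a\|e_n\|^2\le o(1)(1+\|e_n\|^2)$. Therefore $e_n\to0$ and $y_n\to y$. ∎

Taking $\tau=1$ and $\ell=c=0$ gives a continuous map $\sigma:\mathcal P\to P$ with $g_0(p,\sigma(p))=0$. For $x\in P$ and $D=\|x-\sigma(p)\|$, inequality (3) gives $\Psi(p,x,\sigma(p))\le-aD^2$. Testing $g_\ell$ along the segment $[x,\sigma(p)]$ and using convexity, we obtain
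$$g_\ell(p,x)\ge h(D,aD-\ell).\tag{4}$$

We return to Problem 1.1. Put $\gamma=a_Hm_H$ and $\mathcal K(t)=L_Qa_{\mathcal S_1}+b_\Upsilon a_{\mathcal S_2}+L_Q\gamma e^{\gamma t}$. For bounded Borel $r:I\to\mathbb R^2$, define
$$(\Lambda_1r)(t)=b_1r_2(t)+\int_0^t\mathcal K(t-s)r_1(s)\,ds,\qquad\Lambda_2r=b_2r_1,\qquad Kr=\Big(\frac{\Lambda_1r}{a_1},\frac{\Lambda_2r}{a_2}\Big).$$

**Lemma 2.4.** *For $i=1,2$ there are an admissible pair on $\mathbf X_i$ with modulus $a_i$ and a continuous map $p_i:\mathcal X\to C(I;\mathcal P_i)$ such that, with $P=P_i$ and $\omega=\omega_i$,*
$$E_i(t,w)^2=g_0^i(p_i[w](t),w_i(t)).$$
*If $r$ is continuous and $\|w_j(\cdot)-w_j'(\cdot)\|\le r_j$ on $I$ for $j=1,2$, then*
$$g^i_{(\Lambda_ir)(t)}(p_i[w'](t),v)\le g^i_0(p_i[w](t),v)\qquad(t\in I,\ v\in P_i).\tag{5}$$

**Proof.** For $p=(t,z,q,s)\in\mathcal P_1=I\times\mathbf X_2\times\mathbf X_1^*\times\mathbf V_2$, set
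$$B(p,x)=F(t,z,x)+q+\mathbf M^*\partial J_1(\mathbf Nz,\mathbf Mx),\qquad\psi(p,x,y)=\Upsilon(s,x,y),$$
and let $p_1[w](t)=\big(t,z(t),Q(t,(\mathcal S_1x)(t),u_x(t)),(\mathcal S_2x)(t)\big)$. Conditions (b) and (c) hold with $m=a_F-m_{J_1}\|\mathbf M\|^2$, $a_\psi=a_\Upsilon$ and
$$\beta=\|F(t,z,x)-F(t',z',x)\|+m_{J_1}\|\mathbf M\|\|\mathbf N\|\|z-z'\|+\|q-q'\|+b_\Upsilon\|s-s'\|.$$

The sets $B(p,x)$ are nonempty, convex, weakly compact and locally bounded in $p$. Their support function in a fixed direction $v$ is upper semicontinuous in $x$. Suppose $(x_0,\xi_0)$ is monotonically related to $B(p,\cdot)$. Testing at $x_0+\theta v$ and letting $\theta\downarrow0$ gives $\langle\xi_0,v\rangle\le\max_{\xi\in B(p,x_0)}\langle\xi,v\rangle$ for all $v$. Hence $\xi_0\in B(p,x_0)$, and (a) holds.

Apply (2) at $v$ and $v+\theta d$, divide by $\theta$, and let $\theta\downarrow0$. Upper semicontinuity of Clarke's derivative gives
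$$J_1^\circ(e,v;d)\le J_1^\circ(e',v;d)+m_{J_1}\|e-e'\|\|d\|.$$
Gronwall's inequality gives $\|u_x(t)-u_{x'}(t)\|\le\gamma\int_0^te^{\gamma(t-s)}r_1(s)\,ds$. Consequently $p_1$ is Lipschitz, and
$$|\Psi(p_1[w](t),v,y)-\Psi(p_1[w'](t),v,y)|\le(\Lambda_1r)(t)\,\|y-v\|.$$
This implies (5).

For $i=2$, repeat the argument with $p=(t,x)$, $p_2[w](t)=(t,x(t))$, $\psi=\varphi$ and $B(p,z)=G(t,x,z)-f(t)+\mathbf N^*\partial J_2(\mathbf Mx,\mathbf Nz)$. ∎

In particular, $E_i(\cdot,w)$ is bounded and lower semicontinuous. We write $h_i,L_i,\sigma_i$ for the objects attached to the $i$-th pair.

It remains to define the cost of an improvement. For $\ell\ge0$, the function $r\mapsto h_i(r,a_ir-\ell)$ vanishes on $[0,\ell/a_i]$ and then increases strictly to infinity. For $\delta\ge0$, let $\chi_i(\ell,\delta)$ be the unique $r\ge\ell/a_i$ at which it equals $\delta^2$. With $\tilde a_i=a_i-\frac1{2\omega_i}$,

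$$\chi_i(\ell,\delta)=\begin{cases}\dfrac{\ell+\delta\sqrt{2/\omega_i}}{a_i},&\text{if }\ell\ge(a_i\omega_i-1)\,\delta\sqrt{2/\omega_i},\\[3mm]\dfrac{\ell+\sqrt{\ell^2+4\tilde a_i\delta^2}}{2\tilde a_i},&\text{otherwise.}\end{cases}$$

**Lemma 2.5.** *In the supremum norm, $\sum_j\|K^j\|<\infty$. For bounded Borel $\delta:I\to\mathbb R_+^2$, the Volterra system*
$$\rho_i(t)=\chi_i\big((\Lambda_i\rho)(t),\delta_i(t)\big),\qquad t\in I,\ i=1,2,\tag{6}$$
*has a unique nonnegative bounded Borel solution $\rho[\delta]$, which is continuous if $\delta$ is. The map $\delta\mapsto\rho[\delta]$ is continuous, order preserving and positively homogeneous, and $\|\rho[\delta]\|_\infty\le C_0\|\delta\|_\infty$ for a constant $C_0$. Every nonnegative bounded Borel function satisfying (6) with "$\le$" lies below $\rho[\delta]$.*

**Proof.** Since $\kappa<1$, there is $\varsigma>0$ with $b_1\varsigma<a_1$ and $b_2<a_2\varsigma$. In the equivalent norm $\sup_te^{-\alpha t}\max\{|r_1(t)|,|r_2(t)|/\varsigma\}$, the norm of $K$ is at most
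$$\max\Big\{\frac{b_1\varsigma+\mathcal K(T)/\alpha}{a_1},\ \frac{b_2}{a_2\varsigma}\Big\},$$
which is less than one for large $\alpha$.

The function $\chi_i$ is continuous, positively homogeneous and nondecreasing in both variables. It is $1/a_i$-Lipschitz in $\ell$, because $h_i$ is nondecreasing in its first variable. So the right side of (6) is an order-preserving contraction in this norm. The assertions follow from the contraction principle with parameters. ∎

## 3. Main results

The key step concerns one inequality. A displacement of length $r$ can absorb a perturbation of size $\ell\le ar$ and use what remains for descent. This can be done continuously in all the data.

**Proposition 3.1.** *For an admissible pair there is a continuous map $R$ from $\{(p,x,r,\ell)\in\mathcal P\times P\times\mathbb R_+^2:\ell\le ar\}$ to $P$ such that*
$$\|R-x\|\le r,\qquad\sqrt{g_0(p,R)}\le\Big[\sqrt{g_\ell(p,x)}-\sqrt{h(r,ar-\ell)}\Big]_+.\tag{7}$$

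**Proof.** For $r=0$ put $R=x$. Continuity at such points will follow from $\|R-x\|\le r$. For $r>0$ put $\lambda=\ell/r\in[0,a]$ and $\nu=\sqrt{h(1,a-\lambda)}$, so that $\sqrt{h(r,ar-\ell)}=\nu r$.

*Step 1: one move.* Write $L=L(p,x)$. Apply Lemma 2.3 with
$$\tau=\min\Big\{\frac1{2+a\omega},\frac r{8\omega L}\Big\},\qquad\ell=\lambda r,\qquad c=\frac{1-\tau}\omega-\lambda\tau\in\Big(0,\frac1\omega\Big).$$
Put $d=\|y-x\|$ and $e=\tau d=\|x^+-x\|$. Since $\phi(y)+\pi(y)\le\phi(x)$, inequality (3) gives $(a\tau+c/2)d^2\le Ld$. Also $a\tau+c/2\ge\frac{1-\tau}{2\omega}\ge\frac1{4\omega}$. Hence $d\le4\omega L$ and $e\le r/2$. Set $r^+=r-e>0$. The quantities $x^+,r^+,d$ are continuous in $(p,x,r,\lambda)$.

*Step 2: the gain.* We claim that $g^+:=g_{\lambda r^+}(p,x^+)$ satisfies
$$g^+\le Ld,\qquad\sqrt{g^+}+\nu e\le\sqrt{g_{\lambda r}(p,x)}.\tag{8}$$
We use the inequality $\Psi(p,x^+,v)\ge\phi(v)-\phi(x^+)$. If $d=0$, then minimality of $y=x$ and $c\le1/\omega$ give $g^+=0$, and (8) holds.

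Let $d>0$ and $s=\|y-x^+\|=d-e>0$. The choice of $c$ gives
$$\lambda r+cd=\lambda r^++s/\omega.$$
Moreover, $y-x^+$ is a positive multiple of $y-x$. Therefore $\pi$ and
$$\pi^+(v)=\lambda r^+\|v-x^+\|+\frac1{2\omega}\|v-x^+\|^2$$
have the same directional derivatives at $y$. So $y$ also minimizes the convex function $\phi+\pi^+$ on $P$.

Put $k=-\Psi(p,x,y)/d-\lambda r$, so that $k\le L$. Convexity of $\phi$ and (3) give
$$\begin{aligned}g^+&\le\phi(x^+)-\phi(y)-\pi^+(y)\le\frac sd\big(\phi(x)-\phi(y)\big)-\pi^+(y)\\&\le s\Big(k-(a-\lambda)e-\frac s{2\omega}\Big).\end{aligned}\tag{9}$$
This proves the first part of (8).

Let $\theta=\min\{1,\omega(a-\lambda)\}$ and $\zeta=a-\lambda-\frac\theta{2\omega}\ge0$. Then $\nu^2=\theta\zeta$. Test $g_{\lambda r}(p,x)$ at the point of $[x,y]$ whose distance from $x$ is $s+\theta e\le d$. Convexity, (9) and the Cauchy–Schwarz inequality yield
$$g_{\lambda r}(p,x)\ge(s+\theta e)\Big(k-\frac{s+\theta e}{2\omega}\Big)\ge(s+\theta e)\Big(\frac{g^+}s+\zeta e\Big)\ge\big(\sqrt{g^+}+\nu e\big)^2.$$

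*Step 3: iteration.* Keep $p,\lambda$ fixed and repeat the move, starting from $(x_0,r_0)=(x,r)$. This produces $x_j,r_j,d_j,\tau_j$, each continuous in the initial data. For $n\ge j$ we have $\|x_n-x_j\|\le r_j-r_n$, so $(x_j,r_j)$ converges to some $(x_\infty,r_\infty)$. By (8), the sequence
$$V_j=\sqrt{g_{\lambda r_j}(p,x_j)}-\nu r_j$$
is nonincreasing.

If $r_\infty=0$, put $R=x_\infty$. Lower semicontinuity gives $\sqrt{g_0(p,R)}\le\lim V_j$.

If $r_\infty>0$, then $\tau_j$ has a positive limit and $\tau_jd_j=r_j-r_{j+1}\to0$. So $d_j\to0$. By (8) and lower semicontinuity, $g_{\lambda r_\infty}(p,x_\infty)=0$. Then (4) gives $\|x_\infty-\sigma(p)\|\le\lambda r_\infty/a\le r_\infty$. In this case put $R=\sigma(p)$.

In both cases,
$$\|R-x_j\|\le r_j,\qquad\sqrt{g_0(p,R)}\le[V_j]_+\qquad\text{for all }j.\tag{10}$$
The case $j=0$ is (7).

*Step 4: continuity.* By (4), (10) and (8), for all initial data and all $j$,
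$$h(1,a)\,\|R-\sigma(p)\|^2\le g_0(p,R)\le g_{\lambda r_{j+1}}(p,x_{j+1})\le L(p,x_j)\,d_j.\tag{11}$$
Fix initial data. If $r_\infty=0$ there, choose $j$ with $r_j$ small. By (10), $R$ is uniformly close to the continuous map $x_j$ on a neighbourhood. If $r_\infty>0$ there, choose $j$ with $L(p,x_j)d_j$ small. Since $h(1,a)>0$, (11) shows that $R$ is uniformly close to the continuous map $\sigma$ on a neighbourhood. In either case $R$ is continuous at the given point. ∎

**Theorem 3.2.** *Assume the hypotheses of Section 2, and let $\omega_1,\omega_2,\varepsilon>0$. There is a continuous map $\mathcal D:\mathcal X\times C(I;\mathbb R_+^2)\to\mathcal X$ such that $w'=\mathcal D(w,\delta)$ satisfies, for all $t\in I$ and $i=1,2$,*
$$E_i(t,w')\le[E_i(t,w)-\delta_i(t)]_+,\tag{12}$$
$$\|w_i'(t)-w_i(t)\|\le\rho_i[\delta](t)+\varepsilon\|\delta\|_\infty.\tag{13}$$

**Proof.** We correct both components repeatedly. Each round absorbs the perturbation caused by the previous one.

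Choose a positive integer $n_0$ with $C_0\sum_{j\ge1}\|K^j\|\le\varepsilon n_0$. Write $\rho=\rho[\delta]$ and put
$$r^n=\rho/n_0\quad(-1\le n<n_0),\qquad r^n=Kr^{n-1}\quad(n\ge n_0),\qquad\ell_i^n=\Lambda_ir^{n-1}.$$
For $0\le n<n_0$, system (6) and homogeneity give
$$\ell_i^n\le a_ir_i^n,\qquad h_i(r_i^n,a_ir_i^n-\ell_i^n)=(\delta_i/n_0)^2.$$
For $n\ge n_0$ we have $\ell_i^n=a_ir_i^n$. With $R_i$ from Proposition 3.1, we may therefore define $w^{-1}=w^0=w$ and
$$w_i^{n+1}(t)=R_i\big(p_i[w^n](t),\,w_i^n(t),\,r_i^n(t),\,\ell_i^n(t)\big).$$

Since $I$ is compact, composition with $R_i$ is continuous for uniform convergence. So each $w^n$ is a trajectory that depends continuously on $(w,\delta)$. Moreover,
$$\|w_i^{n+1}(t)-w_i^n(t)\|\le r_i^n(t),\qquad\sum_{n\ge0}r^n=\rho+\frac1{n_0}\sum_{j\ge1}K^j\rho.$$
Thus $w^n$ converges in $\mathcal X$, uniformly in $w$ and in bounded sets of $\delta$. Its limit $w'=\mathcal D(w,\delta)$ is continuous in $(w,\delta)$ and satisfies (13).

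Put $Y_i^n(t)=g_0^i(p_i[w^{n-1}](t),w_i^n(t))^{1/2}$, so that $Y_i^0=E_i(\cdot,w)$. By (5),
$$g^i_{\ell_i^n(t)}(p_i[w^n](t),w_i^n(t))\le Y_i^n(t)^2.$$
Now (7) gives $Y_i^{n+1}\le[Y_i^n-\delta_i/n_0]_+$ for $n<n_0$, and $Y_i^{n+1}\le Y_i^n$ afterwards. Hence $Y_i^n\le[E_i(\cdot,w)-\delta_i]_+$ for $n\ge n_0$. Lemma 2.2(iii) yields (12). ∎

Taking constants $\delta_i\ge\sup_tE_i(t,w)$ recovers the existence of a solution $w^*$. For an arbitrary tolerance $\alpha:I\to\mathbb R_+^2$, let
$$\operatorname{Sol}(\alpha)=\{w\in\mathcal X:E_i(t,w)\le\alpha_i(t)\text{ for all }t\in I,\ i=1,2\}.$$

**Corollary 3.3.** *Under the hypotheses of Section 2, the following hold for every $w\in\mathcal X$.*

(i) *With $E=(E_1,E_2)$, we have $\|w_i(t)-w_i^*(t)\|\le\rho_i[E(\cdot,w)](t)$ for all $t$ and $i$. In particular, $w^*$ is unique.*

(ii) *For every tolerance $\alpha$,*
$$\operatorname{dist}(w,\operatorname{Sol}(\alpha))\le C_0\max_i\sup_t\,[E_i(t,w)-\alpha_i(t)]_+.$$

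**Proof.** (i) Let $r_i(t)=\|w_i(t)-w_i^*(t)\|$. By (4), $w_i^*(t)=\sigma_i(p_i[w^*](t))$. Then (5) and (4) give $E_i(\cdot,w)^2\ge h_i(r_i,a_ir_i-\Lambda_ir)$. Equivalently, $r_i\le\chi_i(\Lambda_ir,E_i(\cdot,w))$, and Lemma 2.5 applies.

(ii) Use Theorem 3.2 with both $\delta_i$ equal to the displayed maximum, and let $\varepsilon\to0$. ∎

**Corollary 3.4.** *Under the hypotheses of Section 2, there is a continuous map $\mathcal H:[0,1]\times\mathcal X\to\mathcal X$ with $\mathcal H(0,w)=w$, $\mathcal H(1,w)=w^*$ and*
$$E_i(t,\mathcal H(\theta,w))\le(1-\theta)E_i(t,w)\qquad\text{for all }\theta,w,t,i.$$
*This one homotopy contracts every set $\operatorname{Sol}(\alpha)$ within itself. For any $\lambda_1,\lambda_2>0$ and $q_1,q_2\in[1,\infty]$, the only local minimizer on $\mathcal X$ of*
$$\mathcal M(w)=\lambda_1\|\Delta_{\omega_1}(\cdot,w)\|_{L^{q_1}(I)}+\lambda_2\|\Theta_{\omega_2}(\cdot,w)\|_{L^{q_2}(I)}$$
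*is $w^*$.*

**Proof.** Put $\mathcal H(\theta,w)=\mathcal D(w,\delta)$ with $\delta_i(t)=\theta\sqrt{\omega_i/2}\,L_i(p_i[w](t),w_i(t))$. This $\delta$ depends continuously on $(\theta,w)$, and $\delta_i\ge\theta E_i(\cdot,w)$ by Lemma 2.2(ii). The properties of $\mathcal H$ follow from (12) and (13).

Since $\mathcal M(\mathcal H(\theta,w))\le(1-\theta)^2\mathcal M(w)$, a local minimizer has $\mathcal M(w)=0$. Its gap functions vanish almost everywhere, hence everywhere by lower semicontinuity. ∎

Next we show that $\rho[\delta]$ cannot be reduced in either component at any time.

**Theorem 3.5.** *Fix constants as in Section 2, with $\kappa<1$, and $\omega_1,\omega_2>0$. There is a scalar instance of Problem 1.1 with the same $a_i,b_i,\mathcal K$ and with $w^*=0$ that has the following property. For every $\delta\in C(I;\mathbb R_+^2)$ and $c\ge1$, the trajectory $w=c\rho[\delta]$ has $E(\cdot,w)=c\delta$, and every trajectory $w'$ satisfying (12) obeys*
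$$|w_i'(t)-w_i(t)|\ge\rho_i[\delta](t)\qquad\text{for all }t\in I,\ i=1,2.$$
*Moreover, equality holds in Corollary 3.3(i) for this $w$.*

**Proof.** Let all spaces be $\mathbb R$ and $P_i=[0,\infty)$. Let $A,u_0,J_i,\varphi,f$ vanish, and take
$$F=a_1x-b_1z,\qquad G=a_2z-b_2x,\qquad H=\gamma(u+x),$$
$$Q(t,v,u)=-L_Q(v+u),\qquad\Upsilon(s,x,y)=-b_\Upsilon sy,\qquad(\mathcal S_ix)(t)=a_{\mathcal S_i}\int_0^tx(s)\,ds.$$
Then $\Xi_i(t,w,y)=(a_iw_i-\Lambda_iw)(t)\,(y-w_i(t))$, so $w^*=0$.

For $w=c\rho[\delta]$, the coefficient $a_iw_i-\Lambda_iw$ is nonnegative. Hence
$$E_i^2=h_i(w_i,a_iw_i-\Lambda_iw)=c^2\delta_i^2,$$
and $w=\rho[E(\cdot,w)]$. If $w'$ satisfies (12), then $E(\cdot,w')\le(c-1)\delta$. Corollary 3.3(i) gives $w'\le(c-1)\rho[\delta]$, that is, $w-w'\ge\rho[\delta]$. ∎

Finally, well-posedness and an error bound cannot replace the condition $\kappa<1$.

**Theorem 3.6.** *For every $\kappa>1$ and $\omega_1,\omega_2>0$, there are scalar data with coupling ratio $\kappa$, satisfying all the other hypotheses of Section 2, with the following properties.*

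(i) *For all continuous loads $Q=q(t)$ and $f(t)$, Problem 1.1 has a unique solution, which is Lipschitz in the loads. There is a constant $C$ such that, for all $w$ and $t$,*
$$|x(t)-x^*(t)|+|z(t)-z^*(t)|\le C\big(E_1(t,w)+E_2(t,w)\big).$$

(ii) *For suitable constant loads, there is a trajectory $\bar w\ne w^*$ such that every other trajectory $w$ near $\bar w$ has $E_i(t,w)>E_i(t,\bar w)$ for some $i$ and $t$.*

**Proof.** Choose $\eta\in(0,\frac12)$ with $\kappa=(1-\eta)/(1-2\eta)$. Let $P_i=\mathbb R$ and
$$F=x-(1-\eta)z,\qquad G=z-x,\qquad\Upsilon(x,y)=\vartheta(x)[-y]_+,$$
where $\vartheta(x)=2\eta\min\{[x-1]_+,1\}$. Apart from the loads, all other data vanish. Then $a_1=1-2\eta$, $b_1=1-\eta$ and $a_2=b_2=1$.

(i) We have $\Upsilon(x,y)=0$ if $|y-x|\le1$, and $\Upsilon(x,y)\le|y-x|$ always. Thus $0\le\Upsilon(x,y)\le(y-x)^2$. With $n=x-(1-\eta)z+q$, it follows that
$$\frac{n^2}{4+2/\omega_1}\le\Delta_{\omega_1}\le\frac{\omega_1n^2}2,\qquad\Theta_{\omega_2}=\frac{\omega_2}2(z-x-f)^2.$$
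The linear map $(x,z)\mapsto(x-(1-\eta)z,\,z-x)$ has determinant $\eta\ne0$. This proves (i).

(ii) Take $f=0$, $q=7/\omega_1$ and $\bar w\equiv(2,2)$. Then $E_2(\cdot,\bar w)=0$, so a trajectory that never increases $E_2$ has $z=x$.

For $z=x$ near $2$, the supremum defining $\Delta_{\omega_1}$ is attained at $y=x-\omega_1(\eta x+q-\vartheta(x))<0$. Therefore
$$\Delta_{\omega_1}=\frac{\omega_1}2\big(\eta x+q-\vartheta(x)\big)^2+x\vartheta(x).$$
At $x=2$ this function is positive, with left derivative $-\eta$ and right derivative $9\eta$. So $x=2$ is a strict local minimizer, and (ii) follows. ∎

**Remark 3.1.** (i) Theorem 3.2 also fails at $\kappa=1$. Taking $\eta=0$, $q=1$, $f=0$ above gives $\sqrt{2/\omega_1}\,E_1+\sqrt{2/\omega_2}\,E_2\ge1$ for every trajectory.

(ii) Each move in Proposition 3.1 solves an auxiliary inequality. Our results describe the gap functions and make no claim about the cost of an algorithm.

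## 4. Application to quasistatic contact of two elastic bodies

We use the model of [1, 2]. For $i=1,2$, let $\mathbb B_i$ be a bounded Lipschitz domain in dimension two or three. Its boundary consists of a clamped part $\Sigma_1^i$ of positive measure, a loaded part $\Sigma_2^i$, a part $\Sigma_3^i$ facing a foundation, and the common interface $\Sigma_4$.

Let $\mathbb V_i$ be the space of $H^1$ displacements vanishing on $\Sigma_1^i$, normed by the $L^2$ norm of the strain $\boldsymbol\varepsilon$. Let $c_i$ be the norm of the trace operator into $L^2(\partial\mathbb B_i)$. Subscripts $\nu$ and $\tau$ denote normal and tangential components. For layer thicknesses $\bar g_i\ge0$, let $P_i$ be any nonempty closed convex subset of
$$\mathbb K_i=\{v\in\mathbb V_i:v_\nu\le\bar g_i\text{ on }\Sigma_3^i\}.$$

**Problem 4.1.** Find $x\in C(I;P_1)$, $z\in C(I;P_2)$ and $u\in C(I;L^2(\Sigma_3^1))$ such that $u'=\mathcal Q(t,u,x_\nu)$, $u(0)=u_0$, and, for all $t\in I$, $y\in P_1$, $v\in P_2$,

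$$\begin{aligned}
&\Big(\mathcal A^1(t,\boldsymbol\varepsilon(x))+\int_0^t\mathcal L(t-s)\boldsymbol\varepsilon(x(s))\,ds,\ \boldsymbol\varepsilon(y-x)\Big)_{L^2}+\int_{\Sigma_4}(J_\nu^1)^\circ(z_\nu,x_\nu;y_\nu-x_\nu)\\
&\quad+\int_{\Sigma_3^1}\Big(u(y_\nu-x_\nu)+(j_\nu^1)^\circ(x_\nu;y_\nu-x_\nu)+\mathcal G_b(x_\nu)(|y_\tau|-|x_\tau|)\Big)\ge\langle f_1,y-x\rangle,\\[1mm]
&\big(\mathcal A^2(t,\boldsymbol\varepsilon(z)),\boldsymbol\varepsilon(v-z)\big)_{L^2}+\int_{\mathbb B_2}\big(\mathcal G(\boldsymbol\varepsilon(v))-\mathcal G(\boldsymbol\varepsilon(z))\big)\\
&\quad+\int_{\Sigma_3^2}(j_\nu^2)^\circ(z_\nu;v_\nu-z_\nu)+\int_{\Sigma_4}(J_\nu^2)^\circ(x_\nu,z_\nu;v_\nu-z_\nu)\ge\langle f_2,v-z\rangle.
\end{aligned}$$

The densities are measurable in the space variable and satisfy the following conditions uniformly in it.

$\underline{\mathfrak h(\mathcal A)}$: $\mathcal A^i$ is continuous in $(t,\boldsymbol\varepsilon)$, has at most linear growth, and is strongly monotone with constant $m_{\mathcal A^i}$. The relaxation tensor $\mathcal L$ belongs to $C(I;L^\infty)$, and $f_i\in C(I;\mathbb V_i^*)$.

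$\underline{\mathfrak h(\mathcal Q,\mathcal G)}$: $\mathcal Q$ is continuous in $t$ and uniformly Lipschitz in its last two variables, and $\mathcal Q(\cdot,0,0)$ is bounded. The friction bound $\mathcal G_b\ge0$ is $L_{\mathcal G_b}$-Lipschitz, with $\mathcal G_b(0)$ bounded. The density $\mathcal G$ is convex, and $|\mathcal G|$ has at most quadratic growth.

$\underline{\mathfrak h(j)}$: $j_\nu^i$ and $J_\nu^i(e,\cdot)$ vanish at $0$, are uniformly Lipschitz, and satisfy the scalar form of (2) with a constant $m_i$. Also, $J_\nu^i$ is continuous in $e$.

**Theorem 4.1.** *Assume these conditions, and put*
$$a_1=m_{\mathcal A^1}-(m_1+L_{\mathcal G_b})c_1^2,\qquad a_2=m_{\mathcal A^2}-m_2c_2^2,\qquad b_i=m_ic_1c_2.$$
*If $a_1,a_2>0$ and $b_1b_2<a_1a_2$, then Theorem 3.2 and Corollaries 3.3 and 3.4 hold for the gap functions of Problem 4.1, for all $\omega_1,\omega_2>0$. The bounds $\rho[\delta]$ do not depend on $P_1,P_2$.*

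**Proof.** Take $\mathbf X_i=\mathbb V_i$, $\mathbf U=L^2(\Sigma_3^1)$ and $\mathbf W_i=L^2(\Sigma_3^i\cup\Sigma_4)$. Let $\mathbf M,\mathbf N$ be the normal traces, whose norms are at most $c_1,c_2$. Put $A=0$, $\mathcal S_2=0$ and $f=f_2$.

The elasticity terms define $F$ and $G$, with $a_F=m_{\mathcal A^1}$, $a_G=m_{\mathcal A^2}$ and $L_F=L_G=0$. The function $\mathcal Q$ defines $H$, and the memory integral defines $\mathcal S_1$, with values in $L^2$. The memory term, the term containing $u$, and $-f_1$ together form an affine map $Q$. The required continuity and Lipschitz bounds follow from dominated convergence and the trace inequality.

The integral of $\mathcal G$ is a continuous convex function $\varphi$. The friction functional $\Upsilon(x,y)=\int_{\Sigma_3^1}\mathcal G_b(x_\nu)|y_\tau|$ has $a_\Upsilon=L_{\mathcal G_b}c_1^2$.

Let $J_i$ be the sum of the integrals of $j_\nu^i$ and $J_\nu^i$. These densities become convex after adding $m_i|\cdot|^2/2$. Hence $J_i^\circ$ is the integral of their Clarke derivatives, and $\partial J_i$ consists of the measurable selections of their generalized gradients. The Cauchy–Schwarz inequality gives (2) with $m_{J_i}=m_i$.

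Replacing $\|\mathbf M\|,\|\mathbf N\|$ by their upper bounds $c_1,c_2$ leaves every estimate in Lemma 2.4 valid. So the results of Section 3 apply, and none of the constants involves $P_i$. ∎

The theorem covers the unbounded sets $\mathbb K_i$ themselves and their conforming finite element subsets, with bounds independent of the mesh. In mechanical terms, any approximate displacement history can be deformed into the exact one without ever exceeding either body's initial gap at any instant. In particular, a body that is in equilibrium at some instant remains in equilibrium at that instant throughout the deformation.
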